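\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calD}{{\cal D}}

\begin{document}
\title{First Moments and the Phase Diagram of\\ Joint Source--Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Merhav's phase diagram for finite--temperature
decoding of random joint source--channel codes. The setting is his: a binary
memoryless source, a binary symmetric channel, and independent, uniformly
distributed codewords. The free energy of the erroneous messages is obtained
from the expectation of their partition function alone. In the paramagnetic
phase this takes two applications of Markov's inequality, and the glassy phase
follows by a deterministic argument. No energy levels are counted and no
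variational problem is solved. The magnetization, the phase boundaries, the
exact correct decoding exponent and the lower bound on the error exponent then
take a few lines each.
\end{abstract}

\section{Introduction}

Random codes and spin glasses have been studied side by side since the work of
Sourlas \cite{Sourlas}. The link is most direct for Derrida's random energy
model (REM) \cite{Derrida}: independent codewords give the competing messages
independent energies, and so the posterior distribution freezes at low
temperatures \cite[Chaps.\ 5, 6]{MM}.

In particular, Merhav \cite{Merhav08} showed that in joint source--channel
coding, the bias of the source acts on the REM as a magnetic field. His main
result gives the free energy and the magnetization in three phases,
paramagnetic, glassy and ferromagnetic, together with their boundaries. He also
expressed two random coding exponents through these free energies. The
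derivation sorts the messages by magnetization and by Hamming distance from the
channel output, finds the typical size of each class, and carries out two nested
maximizations under a Gilbert--Varshamov constraint. The correct decoding
exponent requires, in addition, fractional moments of the class sizes.
Enumeration also underlies the later treatments \cite{Merhav09},\cite{MW}.

For the REM itself, several rigorous routes are known, an early reference being
\cite{OP}. One can count energy levels, using large deviations estimates and
variance bounds (see \cite{Kistler}, and \cite{BK},\cite{AK} for models with a
field). One can also apply the second moment method to a truncated partition
function \cite[Chap.\ 9]{Bovier}. The shortest route known to us, and the closest
to this paper, controls a moment of the partition function of order slightly
above one at high temperatures, and reaches low temperatures by convexity. This
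plan was used by Buffet, Patrick and Pul\'e \cite{BPP} for polymers on trees,
where the first step is a martingale argument. For sums of independent terms,
that step can be carried out with the von Bahr--Esseen moment inequality, as was
done by Ben Arous, Bogachev and Molchanov \cite{BBM}.

In this work, we prove the results of \cite{Merhav08} without enumeration,
truncation, martingales, or moment inequalities for sums. We keep the convexity
step of \cite{BPP}, in the form of one elementary inequality, and simplify the
probabilistic step. The point is that one need not show that the partition
function $Z$ is concentrated around its mean. A lower bound of the right
exponential order is enough, and it comes from Markov's inequality for
$e^{-Z/t}$, where $t$ is determined by the mean of $Z$ at a slightly lower
temperature. The tool is an old one: the Laplace transform of $Z$ appears already
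in \cite{Derrida}, and our bound is a variant, with a fractional power in place
of the square, of a familiar lower tail bound for sums of non--negative random
variables \cite{Maurer}. Our contribution is the resulting proof, which for the
free energy consists of inequalities (\ref{upper})--(\ref{squeeze}) below. The
formulas that it establishes are Merhav's.

The paper has three further sections. Section 2 describes the coding problem and
computes the one expectation that we need. Section 3 derives the phase diagram,
and Section 4 derives the random coding exponents.

\section{Background}

Subsection 2.1 sets up the model, and Subsection 2.2 presents it as a REM and
records its annealed thermodynamic functions. Logarithms are natural,
$h(x)=-x\ln x-(1-x)\ln(1-x)$, and $a_N\doteq b_N$ means that
$\frac1N\ln(a_N/b_N)\to0$. Almost sure (a.s.) statements will come from summable
probability bounds and the Borel--Cantelli lemma, so they hold however the
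experiments for different $N$ are coupled.

\subsection{Joint Source--Channel Coding}

Fix $0<q<1$, $0<p<1/2$ and $\theta>0$. A source emits $\bu_0\in\{-1,+1\}^N$,
whose components are independent and equal to $+1$ with probability $q$. We
denote its distribution by $P(\bu)$. Every message $\bu$ is assigned a codeword
$\bx(\bu)$ of $n$ bits, where $n/N\to\theta$. The codewords are uniformly
distributed, and independent of each other and of the source. The word
$\bx(\bu_0)$ passes through a binary symmetric channel with crossover
probability $p$ and capacity $C=\ln2-h(p)$, and $\by$ is received.

The {\it weight} and the {\it magnetization} of a message are
$$W(\bu)\dfn P(\bu)P(\by|\bx(\bu)),\qquad m(\bu)\dfn\frac1N\sum_{i=1}^Nu_i.$$
The decoder at inverse temperature $\beta=1/T$ \cite{Rujan} works with the
distribution proportional to $W(\bu)^\beta$. The case $\beta=\infty$ is the word
maximum a--posteriori (MAP) decoder, which selects a message of largest weight,
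with ties broken uniformly at random. The partition function is
$Z(\beta)=Z_c(\beta)+Z_e(\beta)$, where
$$Z_c(\beta)\dfn W(\bu_0)^\beta,\qquad
Z_e(\beta)\dfn\sum_{\bu\ne\bu_0}W(\bu)^\beta.$$
With $M\dfn\max_{\bu\ne\bu_0}W(\bu)$, the free energy per symbol of the
erroneous messages is
$$f_N(\beta)\dfn-\frac{\ln Z_e(\beta)}{N\beta},\qquad
f_N(\infty)\dfn-\frac{\ln M}{N}.$$
In general, an expression $[\sum W(\bu)^\beta]^{1/\beta}$ is read as a maximum
when $\beta=\infty$.

\subsection{The REM and Its Annealed Free Energy}

Let $H\dfn\frac12\ln\frac q{1-q}$ be the magnetic field, let
$B\dfn\ln\frac{1-p}p>0$, and for $s>0$, let
$$q_s\dfn\frac{q^s}{q^s+(1-q)^s}=\frac{1+\tanh(sH)}2,\qquad
p_s\dfn\frac{p^s}{p^s+(1-p)^s}=\frac1{1+e^{sB}}.$$
We write $P_s$ for the memoryless source with parameter $q_s$.

Given $(\bu_0,\bx(\bu_0),\by)$, the remaining codewords are still independent
and uniform. Hence the weights $\{W(\bu),~\bu\ne\bu_0\}$ are conditionally
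independent, like the Boltzmann factors of the REM. Averaging over one code bit
at a time gives the conditional expectation
\begin{equation}
\label{mean}
\bE\{W(\bu)^s\}=A(s)P_s(\bu),\qquad
A(s)\dfn[q^s+(1-q)^s]^N\left[\frac{p^s+(1-p)^s}2\right]^n.
\end{equation}
Thus $A(s)\doteq e^{-NsF_p(s)}$, where the annealed free energy is
\begin{equation}
\label{Fp}
F_p(s)\dfn\frac1s\Big\{\theta\ln2-\ln[q^s+(1-q)^s]-\theta\ln[p^s+(1-p)^s]\Big\}.
\end{equation}
(We suppress the dependence on $H$.) Differentiation gives the corresponding
energy and entropy:
\begin{align}
U(s)&\dfn[sF_p(s)]'=-\tfrac12\ln[q(1-q)]-\theta\ln(1-p)-H\tanh(sH)+\theta Bp_s,
\label{U}\\
S(s)&\dfn s[U(s)-F_p(s)]=s^2F_p'(s)=h(q_s)-\theta[\ln2-h(p_s)].
\label{S}
\end{align}

Both $U$ and $S$ are bounded and strictly decreasing, since $p_s$ decreases
strictly from $1/2$ and $|\tanh(sH)|$ is non--decreasing. The entropy starts at
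$\ln 2$. As $s\to\infty$, it tends to $-\theta\ln2$ if $H\ne0$, and to
$(1-\theta)\ln2$ if $H=0$. It therefore has a unique zero, $\beta_{pg}$, unless
$H=0$ and $\theta\le1$, in which case $S>0$ and we set $\beta_{pg}=\infty$. By
(\ref{S}), $F_p$ is strictly increasing on $(0,\beta_{pg})$, and
\begin{equation}
\label{Fg}
F_g\dfn\lim_{s\uparrow\beta_{pg}}F_p(s)=\lim_{s\uparrow\beta_{pg}}U(s).
\end{equation}
When written out by means of (\ref{U}) and (\ref{S}), the quantities
$F_p(\beta)=U(\beta)-S(\beta)/\beta$ and $F_g=U(\beta_{pg})$ are exactly the
paramagnetic and glassy free energies of \cite{Merhav08}, and $S(\beta)=0$ is the
equation given there for the boundary between these phases.

\section{The Phase Diagram of the Code Ensemble}

In this section, we prove the main result of \cite{Merhav08} in the following
form. Consider the model of Subsection 2.1, and let $0<\beta\le\infty$.

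\begin{itemize}
\item[(a)] {\it Free energy.} Almost surely,
$$\lim_{N\to\infty}f_N(\beta)=F_e(\beta)\dfn
\begin{cases}F_p(\beta)&\beta<\beta_{pg}\\ F_g&\beta\ge\beta_{pg}.\end{cases}$$

\item[(b)] {\it Magnetization.} Let $b=\min\{\beta,\beta_{pg}\}$ and
$m_b=\tanh(bH)$, read as zero when $H=0$. For $\beta<\infty$ and every
$\epsilon>0$, the erroneous messages with $|m(\bu)-m_b|\ge\epsilon$ a.s.\
contribute an exponentially small fraction of $Z_e(\beta)$. For $\beta=\infty$,
the magnetization of the heaviest erroneous message (with random tie breaking)
tends to $m_b$ a.s.

\item[(c)] {\it Phase boundaries.} The free energy of the correct message tends
a.s.\ to $F_f\dfn h(q)+\theta h(p)$, and that of $Z(\beta)$ to
$\min\{F_f,F_e(\beta)\}$. If $h(q)>\theta C$, then $F_e(\beta)<F_f$ for all
$\beta$. If $h(q)<\theta C$, then $F_p(\beta)=F_f$ has a unique root $\beta_{pf}$
in $(0,\beta_{pg})$, and $F_e(\beta)-F_f$ has the sign of $\beta-\beta_{pf}$. If
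$h(q)=\theta C$, then $\beta_{pg}=1$ and $F_f=F_g=F_p(1)$.
\end{itemize}

In the proofs of (a) and (b), probabilities and expectations are conditioned on
$(\bu_0,\bx(\bu_0),\by)$, and all bounds are uniform in this conditioning.
Auxiliary parameters approach their limits along sequences, so only countably
many null sets are involved.

\subsection{The Paramagnetic Phase}

Fix $0<s<\beta_{pg}$. By (\ref{mean}) and Markov's inequality,
\begin{equation}
\label{upper}
\Pr\{Z_e(s)>N^2A(s)\}\le N^{-2},
\end{equation}
and so $\liminf_Nf_N(s)\ge F_p(s)$ a.s.

For the other direction, we use the inequality
\begin{equation}
\label{scalar}
e^{-x}\le1-x+x^\alpha,\qquad x\ge0,\quad1\le\alpha\le2.
\end{equation}
It holds for $x\le1$ because $e^{-x}\le1-x+x^2$, and for $x\ge1$ because its
right--hand side is then at least one. Choose $r\in(s,\beta_{pg})$ with
$r\le2s$, and put
$$\alpha=r/s,\qquad t=A(r)^{s/r},\qquad X_{\bu}=W(\bu)^s/t\quad(\bu\ne\bu_0).$$
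By (\ref{mean}), $\sum\bE X_{\bu}^\alpha\le1$. Also,
$\sum\bE X_{\bu}\ge A(s)/(2t)$ for large $N$, since
$P_s(\bu_0)\le\max\{q_s,1-q_s\}^N\to0$. Markov's inequality, independence,
(\ref{scalar}) and $1+x\le e^x$ now give
\begin{align}
\Pr\{Z_e(s)\le t\}&\le e\cdot\bE e^{-Z_e(s)/t}
=e\prod_{\bu\ne\bu_0}\bE e^{-X_{\bu}}\nonumber\\
&\le e\prod_{\bu\ne\bu_0}\left(1-\bE X_{\bu}+\bE X_{\bu}^\alpha\right)
\le\exp\left\{2-\frac{A(s)}{2t}\right\}.
\label{lower}
\end{align}
Here $A(s)/t\doteq e^{Ns[F_p(r)-F_p(s)]}$ and $F_p(r)>F_p(s)$, so the bound is
summable. Since $t\doteq e^{-NsF_p(r)}$, we get $\limsup_Nf_N(s)\le F_p(r)$ a.s.
Letting $r\downarrow s$ proves (a) for $\beta<\beta_{pg}$.

\subsection{The Glassy Phase}

No further probability estimate is needed. Every erroneous message satisfies
$W(\bu)\le M\le Z_e(s)^{1/s}$, and so, for all $0<s<r<\infty$,
\begin{equation}
\label{chain}
Z_e(r)\le Z_e(s)M^{r-s}\le Z_e(s)^{r/s}.
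\end{equation}
In terms of free energies, this reads
$rf_N(r)\ge sf_N(s)+(r-s)f_N(\infty)\ge rf_N(s)$. It shows that $f_N$ is
non--decreasing on $(0,\infty]$, and that for $s<r<\beta_{pg}\le\beta\le\infty$,
\begin{equation}
\label{squeeze}
f_N(r)\le f_N(\beta)\le f_N(\infty)\le\frac{rf_N(r)-sf_N(s)}{r-s}.
\end{equation}
The two ends involve only the paramagnetic phase. Letting $N\to\infty$ and then
$s\uparrow r$, we find that a.s., all limit points of $f_N(\beta)$ lie between
$F_p(r)$ and $[rF_p(r)]'=U(r)$. By (\ref{Fg}), both tend to $F_g$ as
$r\uparrow\beta_{pg}$. This completes the proof of (a).

\subsection{The Magnetization}

Suppose that $b<\infty$, and let $\calD=\{\bu:~|m(\bu)-m_b|\ge\epsilon\}$.
Hoeffding's inequality \cite{Hoeffding} states that the average of $N$
independent $\pm1$ random variables deviates from its mean by $\epsilon$ or more
with probability at most $2e^{-N\epsilon^2/2}$. Hence
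\begin{equation}
\label{hoeff}
P_b(\calD)\le2e^{-N\epsilon^2/2}.
\end{equation}
Now restrict the sums in (\ref{chain}) and (\ref{upper}) to $\calD$. Almost
surely, for all large $N$,
\begin{align*}
\Big[\sum_{\bu\in\calD\setminus\{\bu_0\}}W(\bu)^\beta\Big]^{1/\beta}
&\le\Big[\sum_{\bu\in\calD\setminus\{\bu_0\}}W(\bu)^b\Big]^{1/b}\\
&\le\left[2N^2A(b)e^{-N\epsilon^2/2}\right]^{1/b}
\doteq e^{-N[F_p(b)+\epsilon^2/(2b)]}.
\end{align*}
On the other hand, $Z_e(\beta)^{1/\beta}\doteq e^{-NF_p(b)}$ by (a), which is
exponentially larger. This proves (b) in both phases at once.

The remaining case, $b=\infty$, occurs only when $\beta=\infty$ and $H=0$. The
weights of the erroneous messages are then identically distributed, so the
heaviest one is uniform over $\{\bu\ne\bu_0\}$. Its magnetization tends to zero,
again by Hoeffding's inequality.

\subsection{The Ferromagnetic Phase}

By the same inequality, the fraction of $+1$'s in $\bu_0$ tends to $q$ and the
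fraction of flipped bits tends to $p$, a.s. Hence
$-\frac1N\ln W(\bu_0)\to F_f$. Since $Z$ is within a factor of two of
$\max\{Z_c,Z_e\}$, its free energy tends to $\min\{F_f,F_e(\beta)\}$.

To compare these two numbers, observe from (\ref{Fp}) and (\ref{S}) that
$$F_p(1)=\theta\ln2,\qquad S(1)=h(q)-\theta C,\qquad U(1)=F_f.$$
As $S$ and $U$ are strictly decreasing, the three quantities
\begin{equation}
\label{signs}
h(q)-\theta C,\qquad\beta_{pg}-1,\qquad F_f-F_g
\end{equation}
have the same sign. The function $F_e$ increases continuously and strictly from
$-\infty$ to $F_g$ on $(0,\beta_{pg})$, and equals $F_g$ from then on. It thus
stays below $F_f$ if the common sign is positive, crosses $F_f$ exactly once if
the sign is negative, and reaches $F_f$ at $\beta=1$ if the three quantities
vanish. This proves (c).

\vspace{0.4cm}

\noindent
{\bf Discussion:} In the $(H,T)$ plane, these statements give the picture of
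\cite{Merhav08}. If $\theta C\le\ln2$, let $q^*\ge1/2$ solve $h(q^*)=\theta C$
and put $H_{fg}=\frac12\ln\frac{q^*}{1-q^*}$. The correct message, whose
magnetization is $\tanh H$, dominates exponentially when $|H|>H_{fg}$ and
$T<1/\beta_{pf}$. This region meets the glassy one along the vertical lines
$H=\pm H_{fg}$, which end at the triple points $(\pm H_{fg},1)$. If
$\theta C>\ln2$, then $h(q)<\theta C$ for every $H$, and $Z$ has no glassy phase.
Since $S(s)$ decreases with $|H|$, the freezing temperature $1/\beta_{pg}$
increases with $|H|$. For $0<|H|<H_{fg}$, (\ref{signs}) gives $\beta_{pg}>1$, so
the output of the word MAP decoder, with magnetization $\tanh(\beta_{pg}H)$, is
more biased than the source.

The code entered the proofs of (a) and (b) only through independence and
(\ref{mean}). The Gaussian REM with $N$ spins, energy variance $NJ^2/2$ and field
$H$ satisfies (\ref{mean}) with $A(s)=[2\cosh(sH)e^{s^2J^2/4}]^N$, for which
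$S(s)=h(q_s)-s^2J^2/4$. The same lines therefore give Derrida's free energy and
magnetization in a field.

\section{Random Coding Exponents and Free Energies}

We turn to the ensemble averages $\bar P_c$ and $\bar P_e=1-\bar P_c$ of the
probabilities of correct and erroneous word MAP decoding, still in the model of
Subsection 2.1.

\subsection{The Correct Decoding Exponent}

If $h(q)<\theta C$, then $\bar P_c\to1$, by (c) with $\beta=\infty$. Suppose
that $h(q)\ge\theta C$, that is, $\beta_{pg}\ge1$. We will show that
\begin{equation}
\label{Ec}
E_c\dfn-\lim_{N\to\infty}\frac{\ln\bar P_c}N=F_g-\theta\ln2.
\end{equation}
For a given code, the probability of correct decoding is
$\sum_{\by}\max_{\bu}W(\bu)$. By the symmetry of the ensemble,
$$\bar P_c=2^n\,\bE\{\max_{\bu}W(\bu)\},$$
where $\by$ is now any fixed word and the expectation is over the whole code.
Thus (\ref{mean}) holds for every $\bu$. As in Arimoto's converse
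\cite{Arimoto}, Jensen's inequality gives, for $s\ge1$,
\begin{equation}
\label{jensen}
\bE\{\max_{\bu}W(\bu)\}\le\Big[\sum_{\bu}\bE\{W(\bu)^s\}\Big]^{1/s}
=A(s)^{1/s}\doteq e^{-NF_p(s)}.
\end{equation}
Conversely, omit any one message. The remaining weights have the distribution
studied in Section 3, so by (a), their maximum exceeds $e^{-N(F_g+\epsilon)}$
with probability tending to one, for every $\epsilon>0$. Hence, for large $N$,
$$\bE\{\max_{\bu}W(\bu)\}\ge\tfrac12e^{-N(F_g+\epsilon)}.$$
Letting $s\to\beta_{pg}$ and $\epsilon\to0$ proves (\ref{Ec}). Since
$E_c=F_g-F_p(1)$, the exponent is positive exactly when $h(q)>\theta C$.

The same bound identifies the source words that are decoded correctly. If
$\beta_{pg}<\infty$, take $s=b=\beta_{pg}$ and restrict (\ref{jensen}) to
$\calD$. This yields
$$\Pr\{\mbox{correct decoding},~\bu_0\in\calD\}
\le2^n[A(b)P_b(\calD)]^{1/b},$$
which is exponentially smaller than $\bar P_c$, by (\ref{hoeff}) and (\ref{Ec}).
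Given correct decoding, $m(\bu_0)$ therefore concentrates at the glassy value
$\tanh(\beta_{pg}H)$. If $\beta_{pg}=\infty$, then $H=0$, and by symmetry
$\bu_0$ remains uniform given correct decoding, so $m(\bu_0)$ concentrates at
zero.

\subsection{The Error Exponent}

The last result of \cite{Merhav08} is Gallager's bound
\cite[Problem 5.16]{Gallager}, expressed through $F_p$. We include the standard
argument for completeness. Let $0<\beta<\infty$ and $0\le\rho\le1$. An error
implies that $Z_e(\beta)\ge W(\bu_0)^\beta$. By (\ref{mean}) and Markov's
inequality, its probability given $(\bu_0,\bx(\bu_0),\by)$ is at most
$$\min\{1,A(\beta)W(\bu_0)^{-\beta}\}\le A(\beta)^\rho W(\bu_0)^{-\rho\beta}.$$
Averaging over the source and the channel noise, we obtain
$$\bar P_e\le A(\beta)^\rho\,[q^{1-\rho\beta}+(1-q)^{1-\rho\beta}]^N\,
[p^{1-\rho\beta}+(1-p)^{1-\rho\beta}]^n,$$
and therefore
\begin{align*}
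\liminf_{N\to\infty}\left[-\frac{\ln\bar P_e}N\right]\ge\rho\beta F_p(\beta)
&-\ln[q^{1-\rho\beta}+(1-q)^{1-\rho\beta}]\\
&-\theta\ln[p^{1-\rho\beta}+(1-p)^{1-\rho\beta}].
\end{align*}
The paramagnetic free energy appears here at every temperature because the bound
involves $Z_e(\beta)$ only through its mean.

\end{document}
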